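# On Universal Ranking for NDCG Consistent Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ravikumar, Tewari and Yang found an infinite dimensional family of convex surrogate losses that are consistent for Normalized Discounted Cumulative Gain (NDCG). Over a restricted model class these surrogates produce different rankings, and one does not know in advance which of them suits the data. We show that the choice can be avoided, and we determine the cost of avoiding it. For any class of bounded scoring functions with a weak learner, we learn a single ranking rule that is within $\varepsilon$ of the best model in the class under *every* permutation invariant surrogate of the family. The rule therefore inherits the best NDCG guarantee that any of them offers. For standard NDCG on lists of $m$ documents, the cost is $m^{O(1/\sqrt\varepsilon)}$. Earlier guarantees for families this large are exponential in $m$.

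The exponent is optimal for statistical query algorithms. Even for linear models in dimension $d$, none has cost $\mathrm{poly}(d)\,m^{o(1/\sqrt\varepsilon)}$. A matching lower bound also holds when one surrogate fits the data exactly and only a small NDCG error is required. The obstacle is computational, since polynomially many samples always suffice.

## 1 Introduction

A ranking model is usually judged by NDCG and trained on a convex surrogate. Ravikumar et al. [19] posed two questions about this practice: which surrogates are consistent, and which of the consistent ones work better with limited data. For the first, they showed that an optimal ranking sorts the conditional mean of the normalized gains, and that their strongly consistent surrogates are Bregman divergences. Every strictly convex potential with an order preserving gradient then gives a convex consistent loss. Related characterizations appear in [5, 6], and particular losses are compared in [18].

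The second question is harder. With limited data one minimizes over a restricted class of models. The excess risk transforms of [19] then bound the NDCG error through the approximation error of that class, which depends on the surrogate. It can vanish for one potential and be large for another. A potential is a convex function of $m$ variables, so validating a few candidates explores very little of the family.

In this paper we ask for one ranking rule that does as well as all of these surrogates. For a scalar response such guarantees are well understood, through the Isotron [15] and through *omnipredictors*, which are near optimal for many losses at once [12, 10, 9]. For a response with $m$ coordinates, the guarantees we know of for unrestricted potentials calibrate over an $m$ dimensional grid. Their cost is $\varepsilon^{-\Theta(m)}$ [12], and the sharpest form is about $\varepsilon^{-(m+1)}$ [14]. Polynomial bounds have been obtained when the inverse link lies in a given basis [1], for restricted calibration tests [20, 11], and for calibration without a competing model class [17]. These results do not cover the family of [19].

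Our first result is an algorithm of cost $m^{O(1/\sqrt\varepsilon)}$. It assumes nothing about the distribution, and needs neither smoothness nor strong convexity of the surrogates. It uses the boosting scheme of [13] and the indistinguishability argument of [10]. The new ingredient is that a symmetric surrogate sees a predicted gain vector only through its sorted partial sums, and these can be rounded to few values. The same argument gives multiclass omnipredictors for symmetric losses from a sample of size subpolynomial in the number of classes.

Our second result is a matching lower bound. We build problems on which some consistent surrogate makes a linear model exactly optimal, but no statistical query algorithm can exploit this at a substantially lower cost. Together, the two results identify the price of not knowing the right surrogate as $m^{\Theta(1/\sqrt\varepsilon)}$. The results are theoretical, and we report no experiments.

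## 2 Preliminaries

A query consists of a list $\mathbf X=(X_1,\dots,X_m)$ of $m\ge2$ documents and their relevance vector $\mathbf R$. Queries are drawn iid from an arbitrary distribution. A permutation $\pi$ puts document $i$ in position $\pi(i)$. Given increasing functions $G\ge0$ and $F>0$, write

$$\|\mathbf v\|_D=\max_\pi\sum_i\frac{|v_i|}{F(\pi(i))},\qquad \mathbf u=\frac{G(\mathbf R)}{\|G(\mathbf R)\|_D},\qquad \bar{\mathbf u}=\mathbb E[\mathbf u\mid\mathbf X],$$

with $\mathbf u=0$ when all gains vanish. We have $\|\mathbf u\|_1\le\kappa$, where $\kappa=F(m)$. *Standard NDCG* has $G(r)=2^r-1$ and $F(k)=\log_2(1+k)$.

A *ranker* maps $\mathbf X$ to a permutation $\pi$. Its loss is $L(\pi)=-\mathbb E\sum_i u_i/F(\pi(i))$. The least loss $L^\star$ is attained by sorting $\bar{\mathbf u}$.

We say that $\pi$ *sorts* $\mathbf s$ if $\pi(i)<\pi(j)$ implies $s_i\ge s_j$. Let $\mathbf s^\pi$ be the rearrangement of $\mathbf s$ that $\pi$ sorts. The rearrangement inequality states that

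$$\langle\mathbf s,\mathbf p\rangle\le\langle\mathbf s^\pi,\mathbf p\rangle\quad\text{whenever }\pi\text{ sorts }\mathbf p. \tag{1}$$

The convex consistent surrogates of [19, Theorem 9] are the Bregman divergences

$$D_\psi\big(\mathbf u,(\nabla\psi)^{-1}(\mathbf s)\big)=\psi^*(\mathbf s)-\langle\mathbf s,\mathbf u\rangle+\psi(\mathbf u).$$

The last term does not affect excess risks, so we omit it.

**Definition 1.** *The family $\mathcal F$ consists of all surrogates*
$$\phi(\mathbf s,\mathbf R)=\Omega(\mathbf s)-\langle\mathbf s,\mathbf u\rangle,$$
*where $\Omega:\mathbb R^m\to\mathbb R$ is convex and symmetric, that is, invariant under permutations of the coordinates.*

Symmetry says that the loss ignores how the documents are numbered. The family contains the corrected least squares and ListNet losses of [19], their penalized $\ell_q$ losses, and nonsmooth limits of such losses. We write $\Phi(\mathbf f)=\mathbb E\,\phi(\mathbf f(\mathbf X),\mathbf R)$ and $\Phi^\star=\inf_{\mathbf f}\Phi(\mathbf f)$.

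Let $\mathcal H$ be a class of scoring functions with values in $[-1,1]^m$. Since $\mathcal F$ is closed under $\Omega\mapsto\Omega(B\,\cdot)/B$, a score bound $B$ is handled by replacing $\varepsilon$ with $\varepsilon/B$ below. Our main example is the linear class

$$\mathcal H_d=\big\{\mathbf X\mapsto(\langle\mathbf w,X_i\rangle)_{i\le m}:\ \|\mathbf w\|_1\le1\big\},\qquad X_i\in[-1,1]^d.$$

A *weak learner* for $\mathcal H$ receives a predictor $\mathbf p(\mathbf X)$ and a number $\tau>0$. It either returns a function $\mathbf t(\mathbf X)\in[-1,1]^m$ with $\mathbb E\langle\mathbf t,\mathbf u-\mathbf p\rangle\ge\tau$, or correctly reports that

$$\mathbb E\langle\mathbf h,\mathbf u-\mathbf p\rangle\le3\tau\quad\text{for all }\mathbf h\in\mathcal H. \tag{2}$$

For $\mathcal H_d$, it suffices to estimate the correlation of each signed feature to within $\tau$, and to return one whose estimate is at least $2\tau$, if there is one.

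## 3 Universal Rankers

To compare a ranker with a scoring function, set

$$\Phi(\pi)=\inf\{\Phi(\mathbf f):\ \mathbf f\text{ is bounded and }\pi\text{ sorts }\mathbf f(\mathbf X)\text{ for every }\mathbf X\}.$$

**Definition 2.** *A ranker $\pi$ is $\varepsilon$-universal for $\mathcal H$ if*
$$\Phi(\pi)\le\inf_{\mathbf h\in\mathcal H}\Phi(\mathbf h)+\varepsilon\qquad\text{for every }\phi\in\mathcal F.$$

The scores may depend on the surrogate, but the order of the documents may not. The ranker need not come from $\mathcal H$.

### 3.1 Rounding the Partial Sums

Write $\Gamma^\pi_k(\mathbf v)=\sum_{i:\pi(i)\le k}v_i$.

**Lemma 1.** *If $\pi$ sorts $\mathbf s\in[-1,1]^m$, then $\langle\mathbf s,\mathbf v\rangle=\sum_k b_k\Gamma_k^\pi(\mathbf v)$ for all $\mathbf v$. The coefficients depend only on the sorted entries of $\mathbf s$, and $\sum_k|b_k|\le3$.*

*Proof.* Let $s_{(1)}\ge\dots\ge s_{(m)}$ be the sorted entries. Take $b_k=s_{(k)}-s_{(k+1)}$ for $k<m$, and $b_m=s_{(m)}$. ☐

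A prediction therefore needs to be accurate only in its partial sums. These form a concave sequence, which has a short approximate description.

**Lemma 2.** *Let $0<\tau\le\kappa$. Every nonincreasing $\mathbf p\in\mathbb R_+^m$ with $\|\mathbf p\|_1\le\kappa$ can be rounded in polynomial time to a nonincreasing $[\mathbf p]\in\mathbb R^m_+$ such that*
$$\Big|\sum_{i\le k}(p_i-[\mathbf p]_i)\Big|\le\tau\quad\text{for all }k.$$
*The set $\mathcal Q$ of possible outputs satisfies $\log|\mathcal Q|=O\big(\sqrt{\kappa\log m/\tau}\big)$.*

The proof is in the appendix. It combines geometric blocks, as used by Birgé [2] for monotone densities, with an explicit form of the square root entropy bound for convex functions [4].

### 3.2 The Algorithm

Let $\tau=\varepsilon/18$. We maintain a function $\boldsymbol\theta(\mathbf X)\in\mathbb R^m$, initially zero, and the prediction

$$p_i=\frac{\kappa\,e^{\theta_i}}{1+\sum_je^{\theta_j}}.$$

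Let $\pi$ sort $\mathbf p$, with ties broken by index. Let $\mathbf c(\mathbf X)\in\mathcal Q$ be the rounding of the sorted prediction. To *update with* $\mathbf t$ is to add $(\tau/\kappa)\mathbf t$ to $\boldsymbol\theta$ and begin a new round. A round has three steps.

1. Call the weak learner. If it returns $\mathbf t$, update with $\mathbf t$.
2. For all $\mathbf q\in\mathcal Q$ and $k\le m$, estimate
$$E(\mathbf q,k)=\mathbb E\big[\mathbf 1\{\mathbf c(\mathbf X)=\mathbf q\}\,\Gamma_k^\pi(\mathbf u-\mathbf p)\big]$$
to within $\tau/|\mathcal Q|$. Let $k_{\mathbf q}$ maximize $|\hat E(\mathbf q,k)|$, and let $\sigma_{\mathbf q}$ be the sign of that estimate. If $\sum_{\mathbf q}|\hat E(\mathbf q,k_{\mathbf q})|\ge2\tau$, update with $t_i=\sigma_{\mathbf c(\mathbf X)}\mathbf 1\{\pi(i)\le k_{\mathbf c(\mathbf X)}\}$.
3. Otherwise output $\pi$.

**Theorem 3.** *Let $0<\varepsilon\le\kappa$, and put*
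$$N=\exp\big(C\sqrt{\kappa\log m/\varepsilon}\big)$$
*for a suitable absolute constant $C$. For every distribution and every class $\mathcal H$ with a weak learner, the algorithm outputs an $\varepsilon$-universal ranker with probability at least $1-\eta$. It makes $O(\kappa^2\log m/\varepsilon^2)$ calls to the weak learner and uses $N\log(2/\eta)$ further samples.*

*For $\mathcal H_d$, the total sample size is at most $N\log(2d/\eta)$, and the number of arithmetic operations is polynomial in $m$, $d$ and the sample size. For standard NDCG, $N=m^{O(1/\sqrt\varepsilon)}$.*

*Proof.* We first bound the number of rounds. Consider

$$V(\boldsymbol\theta)=\mathbb E\Big[\kappa\ln\Big(1+\sum_ie^{\theta_i}\Big)-\langle\boldsymbol\theta,\mathbf u\rangle\Big].$$

We have $V(0)=\kappa\ln(m+1)$. Also $V\ge0$, because $\mathbf u\ge0$ and $\|\mathbf u\|_1\le\kappa$. In a direction $\mathbf t$ with values in $[-1,1]^m$, the first derivative of $V$ is $-\mathbb E\langle\mathbf t,\mathbf u-\mathbf p\rangle$ and the second derivative is at most $\kappa$. Both kinds of update have $\mathbb E\langle\mathbf t,\mathbf u-\mathbf p\rangle\ge\tau$, so each lowers $V$ by at least $\tau^2/(2\kappa)$. There are thus at most $T=1+2\kappa^2\ln(m+1)/\tau^2$ rounds.

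By Hoeffding's inequality, $O\big((\kappa|\mathcal Q|/\tau)^2\log(m|\mathcal Q|T/\eta)\big)$ fresh samples per round give the accuracy needed in Step 2. Only the values of $\mathbf c$ seen in the sample have nonzero estimates. The weak learner for $\mathcal H_d$ needs $O((\kappa/\tau)^2\log(2dT/\eta))$ samples per round. Lemma 2 now gives the stated costs, since $N$ absorbs polynomial factors in $\kappa/\varepsilon$ and $\log m$.

At termination, (2) holds and

$$\sum_{\mathbf q}\max_k|E(\mathbf q,k)|\le3\tau. \tag{3}$$

Fix $\phi\in\mathcal F$ and $\mathbf h\in\mathcal H$. For each $\mathbf q\in\mathcal Q$, choose a minimizer $\mathbf s_{\mathbf q}$ of $\Omega(\mathbf s)-\langle\mathbf s,\mathbf q\rangle$ over $[-1,1]^m$. By symmetry and (1), we may take it to be nonincreasing. Put $\mathbf f=(\mathbf s_{\mathbf c(\mathbf X)})^\pi$ and $\tilde{\mathbf p}=\mathbf c(\mathbf X)^\pi$. At every $\mathbf X$,

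$$\begin{aligned}
\Omega(\mathbf f)-\langle\mathbf f,\mathbf p\rangle
&\le\Omega(\mathbf f)-\langle\mathbf f,\tilde{\mathbf p}\rangle+3\tau\\
&\le\Omega(\mathbf h^\pi)-\langle\mathbf h^\pi,\tilde{\mathbf p}\rangle+3\tau\\
&\le\Omega(\mathbf h^\pi)-\langle\mathbf h^\pi,\mathbf p\rangle+6\tau\\
&\le\Omega(\mathbf h)-\langle\mathbf h,\mathbf p\rangle+6\tau.
\end{aligned}$$

The first and third lines use Lemmas 1 and 2. The second uses the choice of $\mathbf s_{\mathbf q}$. The last uses symmetry and (1). Taking expectations,

$$\Phi(\mathbf f)-\Phi(\mathbf h)\le6\tau+\mathbb E\langle\mathbf f,\mathbf p-\mathbf u\rangle+\mathbb E\langle\mathbf h,\mathbf u-\mathbf p\rangle.$$

The sorted entries of $\mathbf f$ depend only on $\mathbf c(\mathbf X)$. Hence Lemma 1 and (3) bound the first expectation by $9\tau$. By (2), the second is at most $3\tau$. The total is at most $18\tau=\varepsilon$, and $\pi$ sorts $\mathbf f$. ☐

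For $\mathcal H_d$, the symmetry of $\Omega$ can be dropped when the documents arrive in random order. Break ties in $\pi$ by independent random tags attached to the documents. Then $\mathbf f$ and $\mathbf h$ commute with renumbering, so their risks do not change when $\Omega$ is averaged over permutations.

The proof used nothing about $\mathbf u$ except that $\mathbf u\ge0$ and $\|\mathbf u\|_1\le\kappa$. Taking $\mathbf u$ to be the indicator vector of a class label, so that $\kappa=1$, gives the following.

**Corollary 4.** *In classification with $m$ classes, one can learn a single predictor $\tilde{\mathbf p}$ whose best responses $\mathbf f$, as constructed above, are within $\varepsilon$ of the best member of $\mathcal H$ for all losses $\Omega(\mathbf s)-s_y$ with $\Omega$ symmetric and convex. With probability $1-\eta$, this takes $O(\log m/\varepsilon^2)$ calls to a weak learner and $\exp\big(O(\sqrt{\log m/\varepsilon})\big)\log(2/\eta)$ further samples.*

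## 4 Excess Risk Transforms

A continuous nondecreasing function $\zeta$ is a *transform* for $\phi$ if $L(\mathbf f)-L^\star\le\zeta(\Phi(\mathbf f)-\Phi^\star)$ for all $\mathbf f$, where $L(\mathbf f)$ is the loss of sorting by $\mathbf f$.

Theorem 10 of [19] supplies such transforms. Suppose that $D_\psi(\mathbf a,\mathbf b)\ge C_\phi\|\mathbf a-\mathbf b\|^2$ in a permutation invariant norm, and let $C_F$ be twice the dual norm of $(1/F(k))_{k\le m}$. Then $\zeta(x)=K\sqrt x$ is a transform under every distribution, with $K=C_F/\sqrt{C_\phi}$.

Write $\mathrm{app}(\phi)=\inf_{\mathbf h\in\mathcal H}\Phi(\mathbf h)-\Phi^\star$ for the approximation error.

**Corollary 5.** *An $\varepsilon$-universal ranker satisfies*
$$L(\pi)-L^\star\le\inf_{\phi,\zeta}\ \zeta\big(\mathrm{app}(\phi)+\varepsilon\big),$$
*where $\phi$ ranges over $\mathcal F$ and $\zeta$ over its transforms under the data distribution.*

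*Proof.* Let $\pi$ sort a bounded $\mathbf f$. For $x>0$, the scores $f_i-x\pi(i)$ have no ties and induce $\pi$. Their surrogate risk tends to $\Phi(\mathbf f)$ as $x\to0$. Hence $L(\pi)-L^\star\le\zeta(\Phi(\pi)-\Phi^\star)$, and Definition 2 finishes the proof. ☐

Up to $\varepsilon$, this is the guarantee of a learner who is told the best surrogate and minimizes it on unlimited data. Transforms that hold only under low noise are included, and the algorithm does not need to know the noise level.

**Definition 3.** *A distribution is $K$-realizable if some $\phi\in\mathcal F$ has $\mathrm{app}(\phi)=0$ under it, and has the transform $K\sqrt x$ under every distribution.*

For $\rho\le1\le K$, take $\varepsilon=(\rho/K)^2$. For standard NDCG and $\mathcal H_d$, we then reach excess NDCG error $\rho$ on every $K$-realizable distribution at cost

$$\mathrm{poly}(d)\cdot m^{O(K/\rho)}. \tag{4}$$

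With scores bounded by $B$, the constant $K$ becomes $K\sqrt B$. Losses resembling the corrected ListNet loss have constant $K$ (see Step 4 of the proof of Theorem 6) and scores of order $\log m$. In our normalization they correspond to $K$ of order $\sqrt{\log m}$, and (4) is then quasipolynomial in $m$.

## 5 Can the Exponent Be Improved?

A *statistical query* algorithm [16] accesses the distribution through expectations of functions of $(\mathbf X,\mathbf R)$ with values in $[-1,1]$. Each answer is correct to within a tolerance $\tau$. We define the *cost* as the number of such requests divided by $\tau^2$, and place no limit on other computation. Gradient methods and validation over a list of surrogates fit this model. So does our algorithm, whose cost on $\mathcal H_d$ is at most $(d+m)N$.

**Theorem 6.** *For every $A\ge1$ there is $c>0$ such that the following hold for standard NDCG and all large $m$.*

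*(i) Let $m^{-1/2}\le\varepsilon\le c$. There is a dimension $d$ such that any statistical query algorithm that finds an $\varepsilon$-universal ranker for $\mathcal H_d$, with probability at least $1/2$ under every distribution, has cost at least*
$$d^A\,m^{c/\sqrt\varepsilon}.$$

*(ii) Let $\rho\le c$, $K\ge\sqrt{\ln m}/c$ and $K/\rho\le m^{1/4}$. There is a dimension $d$ such that any statistical query algorithm that attains $L(\pi)-L^\star\le\rho$, with probability at least $1/2$ under every distribution that is $K$-realizable by $\mathcal H_d$, has cost at least*
$$d^A\,m^{cK/\rho}.$$

*Both bounds hold with binary relevance and a known feature distribution. The algorithm may output any ranker.*

Thus the exponents in Theorem 3 and in (4) are optimal up to constants in these ranges, whatever polynomial dependence on $d$ is allowed.

The proof is in the appendix. The order of the first two documents is the sign of a hidden quadratic form, observed through noise that cancels its correlation with the features. Hiding a polynomial threshold in this way is an idea from lower bounds for Massart halfspaces [7, 8]. The difficulty here is that the noise must itself come from a convex potential. We arrange this by encoding the whole instance in the sorted gains of the other documents. These have room for about $\log m/\sqrt\varepsilon$ bits, as many as Lemma 2 uses.

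### 5.1 Few Samples Suffice

The next result shows that Theorem 6 does not reflect a lack of information.

**Proposition 7.** *Without a limit on running time, $\mathrm{poly}(d,\kappa/\varepsilon,\log m,\log(1/\eta))$ samples suffice to find an $\varepsilon$-universal ranker for $\mathcal H_d$ with probability $1-\eta$.*

*Proof.* Let $\tau=\varepsilon/10$. Take a $(\tau/\kappa)$-net of the unit $\ell_1$ ball, of size at most $(3\kappa/\tau)^d$. Replace Steps 1 and 2 of the algorithm by the following. For each $\mathbf h$ from the net, estimate to within $\tau$ the correlations of $\mathbf h$ and of $-\mathbf h^\pi$ with $\mathbf u-\mathbf p$. Update with any of these functions whose estimate is at least $2\tau$. The bound on the number of rounds is unchanged, and Hoeffding's inequality gives the sample size.

Sorting does not increase sup norm distances, and $\|\mathbf u-\mathbf p\|_1\le2\kappa$. So at termination both correlations are at most $5\tau$ for every $\mathbf h\in\mathcal H_d$. By symmetry and (1), every $\phi\in\mathcal F$ satisfies
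$$\Phi(\mathbf h^\pi)-\Phi(\mathbf h)=\mathbb E\langle\mathbf h-\mathbf h^\pi,\mathbf u\rangle\le\mathbb E\langle\mathbf h-\mathbf h^\pi,\mathbf p\rangle+10\tau\le\varepsilon.\qquad ☐$$

## Supplementary Material

### Proof of Lemma 2

Measure $\mathbf p$ in units of $\tau/5$, so that its total is at most $\Lambda=5\kappa/\tau$. Pad it with zeros to length $2^n$, where $n=\lceil\log_2m\rceil$. Let $\Gamma(k)=\sum_{i\le k}p_i$, which is concave and nondecreasing, and let $\gamma(k)=\lfloor\Gamma(k)\rfloor$.

*The rounding.* Record $\gamma$ at $0,1,2,4,\dots,2^n$. Call $[2^i,2^{i+1}]$ *active* if $\gamma$ grows by at least 2 across it. Process each active interval by the following recursive rule.

An interval of length one needs no work. For a longer interval $I=[a,b]$ with midpoint $x$, record $\gamma(x)$ and put

$$e(I)=2\gamma(x)-\gamma(a)-\gamma(b),\qquad\Delta(I)=2\Gamma(x)-\Gamma(a)-\Gamma(b).$$

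Then $\Delta(I)\ge0$ and $|e(I)-\Delta(I)|<2$. If $e(I)\ge3$, *split* $I$ and process both halves.

Let $\hat\Gamma$ be the least concave majorant of the recorded points. Its first $m$ increments form $[\mathbf p]$. They are nonnegative and nonincreasing.

*Accuracy.* Concavity of $\Gamma$ gives $\hat\Gamma\le\Gamma$. At recorded points and on inactive intervals, $\Gamma-\hat\Gamma<2$. On a processed interval that is not split, $\Delta(I)<4$. A concave function exceeds its chord by at most twice its excess at the midpoint, so there $\Gamma$ exceeds its chord by at most $\Delta(I)$. Rounding the endpoints loses less than 1 more. Thus $0\le\Gamma-\hat\Gamma<5$ at every integer.

*Counting.* The values at the powers of two form a nondecreasing integer sequence in $[0,\Lambda]$. Since

$$\binom{a+b}{a}=\sum_k\binom ak\binom bk\le\sum_k\frac{(ab)^k}{k!^2}\le e^{2\sqrt{ab}},$$

there are at most $\exp(2\sqrt{\Lambda(n+1)})$ such sequences. Given this sequence, the output is determined by the integers $e(I)$ in depth first order. Write each of them in a prefix free code with $O(\log(2+|e(I)|))$ bits.

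A split interval has $\Delta(I)>1$ and costs $O(\Delta(I)^{1/3})$ bits. Any other processed interval costs $O(1)$ bits, which we charge to its parent if it has one.

Put $M_i=2^ip_{2^i}$. Monotonicity gives $\sum_iM_i\le2\Lambda$, and $M_i\ge1$ when $[2^i,2^{i+1}]$ is active. Since $\Delta([a,b])\le\frac{b-a}2(p_a-p_b)$, the intervals at depth $\ell$ inside $[2^i,2^{i+1}]$ satisfy $\sum\Delta(I)\le M_i2^{-\ell}$. There are at most $2^\ell$ of them. By Hölder's inequality and $\Delta(I)>1$, the split ones satisfy

$$\sum\Delta(I)^{1/3}\le\min\big\{M_i^{1/3}2^{\ell/3},\ M_i2^{-\ell}\big\}.$$

The two bounds cross at $2^\ell=\sqrt{M_i}$, so the sum over $\ell$ is $O(\sqrt{M_i})$. By the Cauchy–Schwarz inequality, the total number of bits is $O(\sum_i\sqrt{M_i})=O(\sqrt{\Lambda n})$. ☐

### Proof of Theorem 6

Fix a multiple $J$ of 4 with $J\ge2A+8$. The two parts use one construction with different parameters:

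- for (i), $\alpha=1/48$, $\ \beta=\alpha/\ln m$, $\ \lambda=\sqrt{4J^5\varepsilon/\alpha}$;
- for (ii), $\alpha=\beta=25/K^2$, $\ \lambda=5J^3\rho$.

Put $\mu=10J^2\alpha\lambda$ and $\delta=30J\lambda\sqrt\alpha$. Then $\delta=60J^{7/2}\sqrt\varepsilon$ in (i), and $\delta=750J^4\rho/K$ in (ii). If $c$ is small enough in terms of $J$ and $m$ is large, then

$$\beta\le\alpha,\qquad\alpha+2\beta\ln m\le\tfrac1{16},\qquad\lambda,\mu\le\tfrac18,\qquad m^{-1/4}\le\delta\le\tfrac12. \tag{5}$$

Let $M=\lfloor\ln m/(32\delta)\rfloor$ and $n=\lfloor M/(6J)\rfloor$. For large $m$ we have $2^n\ge m^{1/(600J\delta)}$.

**Step 1: hidden signs.** Let $z=(z_1,\dots,z_J)$ be uniform on $(\mathbb F_2^n)^J$, and write $\chi_b(x)=(-1)^{b\cdot x}$. Choose a set $\mathcal A\subseteq(\mathbb F_2^n\setminus\{0\})^J$ whose members differ pairwise in at least three of the $J$ places. A greedy choice gives $|\mathcal A|\ge(2^n-1)^{J-2}/J^2$. For $a\in\mathcal A$ define

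$$T_a=\sum_i\chi_{a_i}(z_i),\qquad\xi_a=\Big(1-\frac{T_a^2}{J^2}\Big)\prod_i\chi_{a_i}(z_i),$$

$$Y_a=\frac{\xi_a-1}2+\frac1{J^2},\qquad W_a=\frac{2-T_a^2}{J^2}.$$

These functions have three properties.

(a) *$Y_a$ and $W_a$ are positive when $T_a=0$ and negative otherwise. Moreover $J^{-2}\le|Y_a|\le1$ and $2J^{-2}\le|W_a|\le1$.* If $T_a=0$, the product of the characters is $(-1)^{J/2}=1$, so $\xi_a=1$. Otherwise $|T_a|\ge2$, so $|\xi_a|\le1-4/J^2$.

(b) *The $\xi_a$ are pairwise orthogonal.* The Fourier support of $\xi_a$ consists of $a$ and the words obtained from $a$ by setting two places to zero. These supports are disjoint for distinct members of $\mathcal A$.

(c) *For $a\ne a'$, the signs of $Y_a$ and $Y_{a'}$ differ with probability at least $1/(J+1)$.* Choose $i$ with $a_i\ne a_i'$. The sign $\chi_{a_i}(z_i)$ is independent of $\chi_{a_i'}(z_i)$ and of the other places. Condition on the latter, which fixes $T_{a'}$. Whenever the other $J-1$ terms of $T_a$ sum to $\pm1$, the event $T_a=0$ has conditional probability $1/2$. So the signs differ with probability at least $\Pr(T_a=0)\ge1/(J+1)$.

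**Step 2: the labels.** A Hamming ball of radius $M/4$ holds at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$, and $2^{nJ}\le e^{M/8}$. We can therefore assign words $\omega(z)\in\{\pm1\}^M$ that differ pairwise in at least $M/4$ places.

For $\ell=1,\dots,M$ put

$$P_\ell=m^{-1/2}e^{-3\delta\ell},\qquad m_\ell=\lceil\delta/P_\ell\rceil.$$

Then $m^{-0.6}\le P_\ell\le\delta$ and $\delta\le m_\ell P_\ell\le2\delta$. In particular $\sum_\ell m_\ell\le m-2$ for large $m$. The list consists of documents 1 and 2, then blocks of sizes $m_1,\dots,m_M$, then padding. Define $\bar{\mathbf u}(z)$ by

$$\bar u_1=\tfrac14+\lambda Y_a,\qquad\bar u_2=\tfrac14-\lambda Y_a,\qquad\bar u_i=P_\ell(1+\delta\omega_\ell(z))\ \text{ on block }\ell,$$

with $\bar u_i=m^{-2}$ on the padding. Since $(1+\delta)/(1-\delta)<e^{3\delta}$, the values decrease strictly from block to block. The first two documents are above all blocks, and the padding is below them.

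The tail $(\bar u_3,\dots,\bar u_m)$ has entries at most $m^{-1/2}$ and sum at most $\frac3{32}\ln m+\frac1m$. Treating its first $m^{1/4}$ entries separately bounds its DCG norm by $\frac38\ln2+o(1)<\frac12$.

Given $z$, draw binary labels as follows, with $\bar u_{m+1}=0$.

- For $i=1,2$, document $i$ alone is relevant with probability $\bar u_i$.
- For $k\ge3$, exactly the documents $3,\dots,k$ are relevant with probability $(\bar u_k-\bar u_{k+1})\sum_{l\le k-2}1/F(l)$.
- With the remaining probability, no document is relevant.

The first probabilities sum to $1/2$, and the second sum to the DCG norm of the tail. So this is a valid law, and $\mathbb E[\mathbf u\mid z]=\bar{\mathbf u}(z)$.

**Step 3: a surrogate that fits exactly.** On $\mathbb R^m_+$ let

$$\psi_0(\mathbf p)=\sum_i\Big[\frac\alpha2p_i^2+\beta(p_i\ln p_i-p_i)\Big].$$

Its partial derivatives are $g(p_i)$, where $g(x)=\alpha x+\beta\ln x$. By (5), $|g|\le1/16$ on $[m^{-2},1]$, and $0<g'\le9\alpha$ on $[1/8,3/8]$.

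We define scores $\mathbf s(z)$ and slopes $\mathbf b(z)$, related by $s_i=b_i+g(\bar u_i)$, by setting

$$s_1=\tfrac12+\mu W_a,\qquad s_2=\tfrac12-\mu W_a,\qquad b_i=\frac{4(M+1-\ell)+\omega_\ell(z)}{20M}\ \text{ on block }\ell,$$

with $b_i=0$ on the padding. The tail slopes lie in $[0,1/4]$ and decrease strictly from block to block, while $b_1,b_2>1/4$. Also

$$|s_1-s_2|\ge40\alpha\lambda,\qquad|g(\bar u_1)-g(\bar u_2)|\le18\alpha\lambda,$$

and both differences have the sign of $Y_a$. Hence $b_1-b_2$ has that sign too, and $|b_1-b_2|\le2\mu$. Thus $\mathbf b(z)$ and $\bar{\mathbf u}(z)$ have the same order and the same ties.

Let $\mathbf p^\circ$ be the vector obtained from $\bar{\mathbf u}$ by replacing $Y_a$ and all $\omega_\ell$ with zero. Define the symmetric convex function

$$\psi_1(\mathbf p)=\max_{z',\sigma}\ \big[\langle\sigma\mathbf b(z'),\mathbf p\rangle-\langle\mathbf b(z'),\mathbf p^\circ\rangle\big],$$

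where $\sigma$ ranges over permutations of the coordinates. At $\mathbf p=\bar{\mathbf u}(z)$, the best $\sigma$ for a given $z'$ yields the value

$$\lambda|Y_a(z)|\,|b_1(z')-b_2(z')|+\sum_\ell m_\ell P_\ell\,\delta\,\omega_\ell(z)\,\frac{4(M+1-\ell)+\omega_\ell(z')}{20M}.$$

Compare $z'\ne z$ with $z'=z$. The first term gains at most $2\lambda\mu=\delta^2/45$. The sum loses at least $\frac M4\cdot\frac{2\delta^2}{20M}=\delta^2/40$. For $z'=z$, any permutation that changes $\mathbf b(z)$ strictly lowers the value. So $\psi_1$ is affine near $\bar{\mathbf u}(z)$, with gradient $\mathbf b(z)$.

Convolve $\psi_1$ with a smooth radial probability density of sufficiently small support. This makes it smooth and preserves symmetry, convexity and these finitely many gradients. Put $\psi=\psi_0+\psi_1$ on $\mathbb R_+^m$, and $\Omega=\psi^*$.

The function $\psi$ is symmetric and strongly convex, and its partial derivatives tend to $-\infty$ as the corresponding coordinates tend to zero. Therefore $\Omega$ is finite, and $\nabla\psi$ is an order preserving bijection from the open orthant to $\mathbb R^m$ with inverse $\nabla\Omega$. The resulting surrogate $\phi_a$ belongs to $\mathcal F$ and has the Bregman form of [19]. Since $\nabla\psi(\bar{\mathbf u}(z))=\mathbf s(z)$, the scores $\mathbf s(z)$ minimize its conditional risk.

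It remains to make these scores linear, with features that do not depend on $a$. The first feature equals 1 on documents 1 and 2, and $2s_i(z)$ on every other document $i$. It determines $z$. Next, let $\chi$ range over the constant 1 and the products $\chi_b(z_i)\chi_{b'}(z_{i'})$ with $i<i'$. For each $\chi$, add a feature equal to $\chi$ on document 1, to $-\chi$ on document 2, and to zero elsewhere.

All features lie in $[-1,1]$, and their number is $d\le J^24^n$. The expansion of $W_a$ in the functions $\chi$ has coefficients of total absolute value at most 1. Thus $\mathbf s(z)$ is a linear scorer with $\|\mathbf w\|_1\le\frac12+\mu\le1$, and $\mathrm{app}(\phi_a)=0$.

**Step 4: its transform.** Take any conditional mean $\bar{\mathbf u}$, from any distribution, so that $\bar{\mathbf u}\ge0$ and $\|\bar{\mathbf u}\|_D\le1$. Let $\pi$ sort an arbitrary score vector $\mathbf s$, and put $\mathbf v=\nabla\Omega(\mathbf s)$. By symmetry and convexity, $\pi$ also sorts $\mathbf v$.

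Write $y_i=\sqrt{\bar u_i}-\sqrt{v_i}$. Using $x\ln(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$, the conditional excess surrogate risk satisfies

$$D_\psi(\bar{\mathbf u},\mathbf v)\ge D_{\psi_0}(\bar{\mathbf u},\mathbf v)\ge\frac\alpha2\|\bar{\mathbf u}-\mathbf v\|_2^2+\beta\|\mathbf y\|_2^2. \tag{6}$$

Since $\pi$ is optimal for $\mathbf v$, its conditional excess NDCG error is at most $2\|\bar{\mathbf u}-\mathbf v\|_D$. It is also at most 1. From $|\bar u_i-v_i|\le2\sqrt{\bar u_i}\,|y_i|+y_i^2$, the Cauchy–Schwarz inequality and $F\ge1$, we get

$$\|\bar{\mathbf u}-\mathbf v\|_D\le2\|\mathbf y\|_2+\|\mathbf y\|_2^2.$$

So the error is at most $5\|\mathbf y\|_2$. By (6) and Jensen's inequality, $5\sqrt{x/\beta}$ is a transform for $\phi_a$ under every distribution. In part (ii) this equals $K\sqrt x$, so our distributions are $K$-realizable.

**Step 5: a ranker succeeds for at most one $a$.** Fix a ranker $\pi$. By (c), for all but at most one $a$, it misorders documents 1 and 2 with probability at least $1/(2J+2)\ge1/(3J)$. Consider such an $a$, and a value of $z$ at which the two documents are misordered. Recall that $|\bar u_1-\bar u_2|\ge2\lambda/J^2$.

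Every $\mathbf v$ sorted by $\pi$ has $\|\bar{\mathbf u}-\mathbf v\|_2^2\ge2\lambda^2/J^4$. In part (i), (6) therefore gives

$$\Phi(\pi)-\Phi^\star\ge\frac{\alpha\lambda^2}{3J^5}>\varepsilon$$

for the surrogate $\phi_a$. As $\mathrm{app}(\phi_a)=0$, the ranker is not $\varepsilon$-universal.

For part (ii), let $\pi^\star$ sort $\bar{\mathbf u}$. The conditional excess NDCG error equals

$$\sum_{k<m}\Big(\frac1{F(k)}-\frac1{F(k+1)}\Big)\big(\Gamma_k^{\pi^\star}(\bar{\mathbf u})-\Gamma_k^\pi(\bar{\mathbf u})\big).$$

All terms are nonnegative. The best document is not ranked first, so the first term is at least $|\bar u_1-\bar u_2|/3$. Hence $L(\pi)-L^\star\ge2\lambda/(9J^3)>\rho$.

**Step 6: counting requests.** We use the orthogonality argument of [3]. Let $\mathbb E_a$ denote expectation under the distribution indexed by $a$. Let $\mathbb E_0$ refer to the same construction with $\xi_a$ replaced by zero in the label law. For a request $Q$ with values in $[-1,1]$,

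$$\mathbb E_aQ-\mathbb E_0Q=\mathbb E[\xi_a\tilde Q],\qquad\tilde Q(z)=\frac\lambda2\big(Q(\mathbf X(z),\mathbf e_1)-Q(\mathbf X(z),\mathbf e_2)\big),$$

where $\mathbf e_i$ is the label vector in which only document $i$ is relevant. Since $|\xi_a|\le1$ and $|\tilde Q|\le1$, property (b) and Bessel's inequality show that this difference exceeds $\tau$ in absolute value for at most $\tau^{-2}$ indices $a$.

Let the oracle answer $\mathbb E_0Q$ whenever that answer is valid, and fix the random choices of the algorithm. If its cost is $S$, then for all but at most $S$ indices $a$ it receives the same answers and outputs the same ranker. By Step 5, it succeeds for at most $S+1$ indices. Success with probability $1/2$ for every $a$ therefore requires, for large $m$,

$$S\ge\frac{|\mathcal A|}2-1\ge(J^24^n)^A\,2^n\ge d^A\,m^{1/(600J\delta)}.$$

Substituting the two values of $\delta$, and decreasing $c$ if necessary, proves both parts. ☐
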